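# When does the minimal mass constant change the minimax rate of classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadat, Klein and Marteau obtained the classification rate $n^{-(1+\alpha)/(2+\alpha+d)}$ in $\mathbb R^d$ under four assumptions: a Lipschitz regression function, a margin condition of exponent $\alpha$, the tail bound $\mathbb P_X(\mu<\epsilon)\le\epsilon$ for the density $\mu$ of $X$, and the minimal mass bound $\mathbb P_X(B(x,\delta))\ge\kappa\mu(x)\delta^d$ for $\delta\le\delta_0$. We show that, for a fixed small $\delta_0$, the exponent can depend on $\kappa$. If $\alpha\le1$ or $d\ge3$, the rate is optimal for every $\kappa$ below the volume of the unit ball, even when $\mu$ is known. If $\alpha>1$, $d\le2$ and $\kappa$ is close enough to that volume, the optimal rate with known $\mu$ is the parametric rate $n^{-(1+\alpha)/(2+\alpha)}$. On the line we compute the critical constants, one of which is $e\log2$, and exhibit an intermediate phase. There, above both constants, a nearest neighbor rule that does not know $\mu$ attains the parametric rate up to logarithms. The planar result rests on a maximum principle derived from Makarov's estimates for conformal maps.

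## 1. Introduction

In supervised classification, a label $Y\in\{0,1\}$ is predicted from an input $X\in\mathbb R^d$ with the help of $n$ independent copies of $(X,Y)$. The attainable accuracy depends on the regression function $\eta(x)=\mathbb E[Y|X=x]$ and on the density $\mu$ of $X$. Audibert and Tsybakov [AT07] obtained minimax rates for compactly supported $\mu$.

To handle general densities, Gadat, Klein and Marteau [GKM] introduced a tail assumption and the *minimal mass assumption*
$$\mathbb P_X(B(x,\delta))\ge\kappa\,\mu(x)\,\delta^d .$$
For Lipschitz $\eta$, margin exponent $\alpha$ and a linear tail function, their Theorem 4.2 gives the lower bound $n^{-(1+\alpha)/(2+\alpha+d)}$. Their Theorem 4.4 matches it, up to a logarithm, with a "sliced" nearest neighbor rule that uses the values of $\mu$.

Later work removed the need to know $\mu$ and covered other tails, other smoothness conditions, several classes and transfer learning [ZL21, PS20, CBS20, RCS21]. In this literature, constants such as $\kappa$ appear only in prefactors. We know of no result in which the exponent depends on $\kappa$.

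However, the lower bound of [GKM] uses densities with jumps, which satisfy the assumption only for small $\kappa$. The Gaussian, Laplace and Cauchy laws that motivate the assumption satisfy it with $\kappa$ arbitrarily close to the volume $\gamma_d$ of the unit ball. We ask whether the rate can be improved in that range. With the range of radii $\delta\le\delta_0$ fixed and small, the answer has three parts.

**No improvement when $\alpha\le1$ or $d\ge3$.** The lower bound holds for every $\kappa<\gamma_d$, even if $\mu$ is known. For $\alpha>1$ this needs a new construction, in which small cells are pierced by thin tubes of higher density.

**Three phases on the line.** For $\alpha>1$ there is an explicit constant $\kappa_*(\alpha)<2$. The rate of [GKM] is optimal below it and can be improved by a power of $n$ above it. Above $\max(\kappa_*(\alpha),e\log2)$ the exponent is the parametric one, $(1+\alpha)/(2+\alpha)$. For $\kappa_*(\alpha)<\kappa<e\log2$, the risk is polynomially separated from both rates.

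**A collapse in the plane.** For every $\alpha>1$ and every $\kappa$ close enough to $\pi$, the minimax rate with known $\mu$ is parametric.

The mechanism is the following. When $\alpha>1$, the decision boundary must run through valleys of the density; compare [AT07, Section 3]. A hard problem therefore needs many small cells enclosed by valleys. For $\kappa$ near $\gamma_d$, the minimal mass assumption says that $\mu$ is almost subharmonic, and in dimensions one and two this rules out such cells. The assumptions then *imply* a cluster assumption in the spirit of [Rig07]. Assumptions of that kind are usually imposed separately, as in [TZ26].

Section 2 describes the setting. Section 3 treats the cases where $\kappa$ plays no role, and Section 4 treats the line and the plane. Proofs and technical results are in Appendix A.

Balls are Euclidean, and $A_\delta f(x)$ is the Lebesgue average of $f$ over $B(x,\delta)$. We write $g=\eta-1/2$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to positive constants that may depend on the parameters of the assumptions, but not on $n$, $\mu$ or $\eta$.

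## 2. Statistical setting

### 2.1. Baseline assumptions

Fix positive numbers $L,C_0,\alpha,\kappa,\delta_0$.

**Assumption A1** (Smoothness). *The function $\eta:\mathbb R^d\to[0,1]$ is $L$-Lipschitz.*

**Assumption A2** (Margin). *$\mathbb P_X(0<|g|\le s)\le C_0s^\alpha$ for all $s>0$.*

**Assumption A3** (Minimal mass). *$\mathbb P_X(B(x,\delta))\ge\kappa\mu(x)\delta^d$ for all $x\in\mathbb R^d$ and $0<\delta\le\delta_0$.*

**Assumption A4** (Tail). *$\mathbb P_X(\mu<\epsilon)\le\epsilon$ for all $\epsilon>0$.*

These are the assumptions of [GKM] with tail function $\psi=Id$. All constants, including $\delta_0$, are held fixed over the class, as uniform upper bounds require. Note that A3 gives $\mu\le1/(\kappa\delta_0^d)$, and that A4 holds whenever the support has volume at most one.

### 2.2. The minimal mass constant

Integrating A3 in $x$ gives $\kappa\le\gamma_d$. Throughout, $0<\kappa<\gamma_d$.

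A Borel function $f\ge0$ is called *$\lambda$-submean up to radius $r$* if $f\le\lambda A_\delta f$ for all $\delta\le r$. Thus A3 says that $\mu$ is $(\gamma_d/\kappa)$-submean up to radius $\delta_0$. In potential theory such functions are called quasi-nearly subharmonic; see [DR16].

**Example 2.1.** Given $\kappa<\gamma_d$, the following densities satisfy A3 once $\delta_0$ is small.

- Nondegenerate Gaussian densities, by Jensen's inequality.
- Densities with a Lipschitz logarithm, such as the Laplace and Cauchy laws.
- The density proportional to $(1-|x|^2)_+^2$, by Lemma A.3(i).

The assumption is preserved by mixtures of translates. Multiplying $\mu$ by any Borel function with values in $[1,1+\epsilon]$, and renormalizing, only divides $\kappa$ by $1+\epsilon$. So a large $\kappa$ requires neither a continuous density nor a connected support.

### 2.3. Minimax risks

The excess risk of a classifier $\Phi_n$ is $\mathcal E(\Phi_n)=\mathbb E[2|g(X)|\mathbf 1_{\{\Phi_n(X)\ne\Phi^*(X)\}}]$, where $\Phi^*=\mathbf 1_{\{g>0\}}$. With suprema over pairs satisfying A1–A4, set
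$$\mathfrak R_n=\inf_{\Phi_n}\sup_{\mu,\eta}\mathcal E(\Phi_n),\qquad \mathfrak R_n^\circ=\sup_\mu\inf_{\Phi_n}\sup_\eta\mathcal E(\Phi_n).$$
In $\mathfrak R_n^\circ$ the classifier may use $\mu$, as the sliced rule does. Clearly $\mathfrak R_n^\circ\le\mathfrak R_n$. For $D\ge0$, let
$$v_n(D)=n^{-\frac{1+\alpha}{2+\alpha+D}}.$$

**Convention.** All results hold for every $L,C_0>0$ and all large $n$. Upper bounds hold for every $\delta_0$. Lower bounds hold for every $\delta_0\le\delta_1$, where $\delta_1=\delta_1(d,\alpha,\kappa)>0$.

The next statement is essentially known. A short proof is included for completeness.

**Proposition 2.1.** *Under A1–A4, $v_n(0)\lesssim\mathfrak R_n^\circ\le\mathfrak R_n\lesssim v_n(d)$.*

## 3. Cases where the constant plays no role

**Theorem 3.1.** *Assume A1–A4, with $\alpha\le1$ or $d\ge3$. For every $\kappa<\gamma_d$ and $\delta_0\le\delta_1$,*
$$\mathfrak R_n^\circ\asymp\mathfrak R_n\asymp v_n(d).$$

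The case $\alpha\le1$ is easy, since the density may be constant across the decision boundary. For $\alpha>1$, a small isolated cell violates A3 at radii comparable with its diameter. We supply the missing mass through thin tubes, on which $\eta=1/2$, that pass through the cell without touching its support. Making room for the tubes costs arbitrarily little in $\kappa$, because a line has zero capacity when $d\ge3$.

## 4. The line and the plane

In this section $\alpha>1$. Define
$$m(a,\delta)=\frac1\delta\int_{1-\delta}^{1+\delta}|y|^a\,dy,\qquad \kappa_*(\alpha)=\inf\{m(a,\delta):0<a\le\alpha-1,\ \delta>0\}.$$
Then $\kappa_*(\alpha)<2=\gamma_1$. Numerically, $\kappa_*(\alpha)\approx1.857$ for $\alpha\ge3/2$. The second critical constant is
$$e\log2=\min_{a>0}m(a,1)\approx1.884 .$$

### 4.1. A cluster property

**Theorem 4.1.** *For every $\alpha>1$ there is $\kappa_2(\alpha)<\pi$ with the following property. Suppose that $d=1$ and $\kappa>\max(\kappa_*(\alpha),e\log2)$, or that $d=2$ and $\kappa>\kappa_2(\alpha)$. For every $\mu$ satisfying A3, there is a countable family of disjoint Borel sets $E$, of total mass one, such that:*

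*i) $\mu\le C\delta_0^{-d}\,\mathbb P_X(E)$ almost surely on each $E$, where $C=C(\alpha,\kappa)$;*

*ii) for every $\eta$ satisfying A1 and A2, $\operatorname{sign}g\in\{-1,0,1\}$ is almost surely constant on each $E$.*

We call these sets *clusters*. They do not depend on $\eta$, and A4 is not used.

### 4.2. Minimax rates on the line

Let $Y_{(j)}(x)$ be the label of the $j$-th nearest neighbor of $x$, and let $S_k(x)=\sum_{j\le k}(2Y_{(j)}(x)-1)$. Let $\hat k$ be the first $k$ with $|S_k(x)|\ge2\sqrt{k\log n}$, or $n$ if there is none. Put $\hat\Phi_n(x)=\mathbf 1_{\{S_{\hat k}(x)>0\}}$. This is a version of the rule of [BDFM19]. It uses neither $\mu$ nor any parameter of the class.

**Theorem 4.2.** *Assume A1–A4, with $d=1$, $\alpha>1$ and $\delta_0\le\delta_1$.*

*i) If $\kappa<\kappa_*(\alpha)$, then $\mathfrak R_n^\circ\asymp\mathfrak R_n\asymp v_n(1)$.*

*ii) If $\kappa>\kappa_*(\alpha)$, there is $D<1$ such that $\sup_{\mu,\eta}\mathcal E(\hat\Phi_n)\lesssim(\log n/n)^{\frac{1+\alpha}{2+\alpha+D}}$.*

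*iii) If $\kappa<e\log2$, there is $D'>0$ such that $\mathfrak R_n^\circ\gtrsim v_n(D')$.*

*iv) If $\kappa>\max(\kappa_*(\alpha),e\log2)$, then $\mathfrak R_n^\circ\asymp v_n(0)$ and $\sup_{\mu,\eta}\mathcal E(\hat\Phi_n)\lesssim(\log^2n/n)^{\frac{1+\alpha}{2+\alpha}}$.*

Both thresholds are therefore sharp. The intermediate range $\kappa_*(\alpha)<\kappa<e\log2$ is nonempty for $\alpha\ge5/4$. The lower bound there uses cells placed in the gaps of a Cantor set, each borrowing mass from denser neighbors.

### 4.3. Minimax rates in the plane

**Theorem 4.3.** *Assume A1–A4, with $d=2$, $\alpha>1$ and $\delta_0\le\delta_1$.*

*i) If $\kappa<\pi\kappa_*(\alpha)^2/4$, then $\mathfrak R_n^\circ\asymp\mathfrak R_n\asymp v_n(2)$.*

*ii) If $\kappa>\kappa_2(\alpha)$, then $\mathfrak R_n^\circ\asymp v_n(0)$. A majority vote in each cluster attains this rate.*

### 4.4. Summary and discussion

| Dimension | Margin | Constant $\kappa$ | Order of $\mathfrak R_n^\circ$ |
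|---|---|---|---|
| any | $\alpha\le1$ | any | $v_n(d)$ |
| $d\ge3$ | any | any | $v_n(d)$ |
| $d=2$ | $\alpha>1$ | $\kappa<\pi\kappa_*^2/4$ | $v_n(2)$ |
| $d=2$ | $\alpha>1$ | $\kappa>\kappa_2$ | $v_n(0)$ |
| $d=1$ | $\alpha>1$ | $\kappa<\kappa_*$ | $v_n(1)$ |
| $d=1$ | $\alpha>1$ | $\kappa_*<\kappa<e\log2$ | polynomially between $v_n(0)$ and $v_n(1)$ |
| $d=1$ | $\alpha>1$ | $\kappa>\max(\kappa_*,e\log2)$ | $v_n(0)$ |

For classifiers that may use $\mu$, the rate of [GKM] is thus optimal for all $\kappa<\gamma_d$ if and only if $\alpha\le1$ or $d\ge3$.

We do not determine the behavior at the critical constants, the exact exponent in the intermediate phase, or the exact location of the planar transition. We also leave open whether Theorem 4.3(ii) holds when $\mu$ is unknown.

## Appendix A. Proofs

In any dimension, let
$$b(x)=(1-|x|^2)_+^2,\qquad h(x)=(1-(|x|-2)^2)_+^2 .$$
Lemmas A.3–A.6 are stated and proved in Section A.4.

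### A.1. Proofs of the lower bounds

#### A.1.1. Baseline construction

We use Assouad's method, as in [AT07, GKM].

**Lemma A.1.** *Let $\mu$ satisfy A3 and A4. Let $\phi_1,\dots,\phi_N:\mathbb R^d\to[0,1/4]$ be $L$-Lipschitz, with the sets $\{\phi_j>0\}$ disjoint. Suppose that $\mathbb P_X(0<\sum_j\phi_j\le s)\le C_0s^\alpha$ for all $s>0$, and that $n\int\phi_j^2\,d\mathbb P_X\le1/64$ for all $j$. Then $\mathfrak R_n^\circ\ge\frac12\sum_j\int\phi_j\,d\mathbb P_X$.*

*Proof.* For $\sigma\in\{\pm1\}^N$, the function $\eta_\sigma=\frac12+\sum_j\sigma_j\phi_j$ satisfies A1 and A2. The sample laws for two sign vectors that differ only at $j$ have Kullback divergence at most $\frac{64}3n\int\phi_j^2\,d\mathbb P_X\le\frac13$. Their total variation distance is thus less than $1/2$. For uniform $\sigma$, every classifier therefore disagrees with $\Phi^*$ with probability at least $1/4$ at each point of $\{\phi_j>0\}$. ∎

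A *$\lambda$-pattern* is a pair $(F,\phi)$ with the following properties:

- $F$ is bounded, $\mathbb Z^d$-periodic and $\lambda$-submean at all radii;
- $\phi\ge0$ is $1$-Lipschitz and vanishes outside $(0,1)^d$;
- $\int F\phi>0$, and $\int_{\{0<\phi\le s\}}F\le Cs^\alpha$ for all $s>0$.

**Lemma A.2.** *If a $\lambda$-pattern exists with $1<\lambda<\gamma_d/\kappa$, then $\mathfrak R_n^\circ\gtrsim v_n(d)$.*

*Proof.* Let $\gamma_d(3r)^d=1$ and $h_r=h(\cdot/r)$. By Lemma A.3(i), $h_r$ is $\lambda$-submean up to some radius $\delta_1<r/2$. Put $t=n^{-1/(2+\alpha+d)}$ and $u=ct^\alpha$, and take
$$\mu(x)\propto h_r(x)+uF(x/t)\mathbf 1_{\{|x|<2r\}}.$$
The normalizing constant is of order one. The support has volume at most one, so A4 holds.

Let $\delta\le\delta_1$. If $B(x,\delta)$ misses the sphere $\{|y|=2r\}$, both terms satisfy the $\lambda$-submean inequality on this ball. Otherwise $h_r(x)\ge9/16$, and the sum is at most $(1+O(u))\lambda A_\delta h_r(x)$. Hence A3 holds for large $n$.

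The number of cubes $t(j+[0,1]^d)$, $j\in\mathbb Z^d$, contained in $B(0,r)$ is of order $t^{-d}$. For each of them let $\phi_j(x)=Lt\,\phi(x/t-j)$. Then
$$\mathbb P_X\Big(0<\sum_j\phi_j\le s\Big)\lesssim u(s/t)^\alpha=cs^\alpha,\qquad n\int\phi_j^2\,d\mathbb P_X\lesssim nut^{2+d}=c.$$
For small $c$, Lemma A.1 gives $\mathfrak R_n^\circ\gtrsim ut\asymp v_n(d)$. ∎

**Lower bound in Proposition 2.1.** Take $t=n^{-1/(2+\alpha)}$ and $\mu\propto h_r+ct^\alpha b(2\,\cdot/r)$, with $c$ small. Assumption A3 holds for small $\delta_0$ by Lemma A.3(i). Apply Lemma A.1 to the single function $\phi_1(x)=t\min\{1,(2-2|x|/r)_+\}$. ∎

#### A.1.2. Proof of Theorem 3.1

By Proposition 2.1 and Lemma A.2, it suffices to construct patterns with constant arbitrarily close to one. If $\alpha\le1$, take $F=1$ and $\phi=\operatorname{dist}(\cdot,\mathbb R^d\setminus(0,1)^d)$.

Now let $d\ge3$ and $\lambda>1$. We construct a $\lambda^3$-pattern. Write $x=(x',x_d)\in\mathbb R^{d-1}\times\mathbb R$. By Lemma A.3(iv), we may fix $N\ge1$ such that
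$$H(x)=\min\{1,N^{-1}\log_+|x|\}$$
is $\lambda$-submean at all radii in dimensions $d-1$ and $d$. This is where $d\ge3$ is used.

**A perforated cell.** Choose $\delta_2<1$ such that $b$ is $\lambda$-submean up to radius $\delta_2$ in dimensions $1$ and $d-1$. Let $Z$ be a finite subset of the open unit ball of $\mathbb R^{d-1}$ that is $\delta_2/2$-dense in the closed ball. Set
$$q(x')=b(x')\prod_{z\in Z}H\Big(\frac{x'-z}{2w}\Big).$$
We claim that $q$ is $\lambda^2$-submean up to radius $\delta_2$ when $w$ is small.

Choose $r_1$ such that the balls $B(z,3r_1)$ are disjoint and $0<\sup b\le\lambda\inf b$ on each of them. The functions $q$ and $b$ differ only on the holes $B(z,2we^N)$, whose radius we take smaller than $r_1$. There are three cases.

- On a ball that misses all holes, $q=b$.
- A ball of radius at most $r_1$ that meets a hole lies in some $B(z,3r_1)$. The inequality for $H$ then applies, with the loss of one more factor $\lambda$.
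- A larger ball that meets a hole contains a ball of radius $r_1$ inside some $B(z,3r_1)$. Its $b$-mass is bounded below independently of $w$, while the holes remove $O(w^{d-1})$. For small $w$ this gives $q\le b\le\lambda A_\delta b\le\lambda^2A_\delta q$ at its center.

Fix such a $w<1$. By Lemma A.3(ii), $Q(x)=q(x')b(x_d)$ is $\lambda^3$-submean up to radius $\delta_2$. It is supported in $B(0,2)$ and vanishes when $\operatorname{dist}(x',Z)\le2w$.

**The tubes.** Since $\Delta b\ge-Cb$, the function
$$T(x)=\cosh(\omega x_d)\sum_{z\in Z}b\Big(\frac{x'-z}{w}\Big)$$
is subharmonic on $\mathbb R^d$ for large $\omega$. Put $W_1=H(\cdot/3)+\tau T\mathbf 1_{B(0,5)}$. It satisfies the $\lambda$-submean inequality on $B(x,\delta)$ if $|x|\ge5$ or if $B(x,\delta)\subset B(0,5)$.

On all remaining balls, the average of $H(\cdot/3)$ is bounded below by a positive constant. For $|x|\ge4$ this follows from the submean inequality. For $|x|\le4$ and $5-|x|\le\delta\le20$ it follows from compactness, and for $\delta\ge20$ from a comparison of volumes. Hence $W_1$ is $\lambda^2$-submean at all radii when $\tau$ is small.

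**Assembling the pattern.** Put $W=W_1+\tau'Q$. The $\lambda^3$-submean inequality holds if $\delta\le\delta_2$ or $Q(x)=0$. If $x\in\operatorname{supp}Q$ and $\delta\ge\delta_2$, then $B(x,\delta)$ contains a point $(z,x_d)$ with $z\in Z$, near which $W_1>0$. By the same compactness and volume arguments, $A_\delta W_1(x)$ is bounded below on these balls. So $W$ is $\lambda^3$-submean at all radii when $\tau'$ is small.

For small $\tau$ and $\tau'$ we also have $0\le W\le1$, with $W=1$ outside a ball. The function $\phi=\operatorname{dist}(\cdot,\operatorname{supp}W_1)$ vanishes outside $B(0,3)$ and is at least $w$ on $\operatorname{supp}Q$. Thus $\int W\phi>0$, and $\int_{\{0<\phi\le s\}}W=0$ for $s<w$. Periodizing $W$ by Lemma A.3(iii), then translating and rescaling, gives a pattern for every $\alpha$. ∎

#### A.1.3. Proofs of Theorem 4.2(i) and Theorem 4.3(i)

Let $\kappa'<\kappa_*(\alpha)$, and choose $K$ with $2(1-1/K)\ge\kappa'$. Take the profile $W$ of Lemma A.3(v), with $a_0=\alpha-1$ and $\theta$ small. For $x>0$ and all $\delta>0$,
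$$\frac1\delta\int_{1-\delta}^{1+\delta}W(xy)\,dy\ge\kappa'W(x).$$
For $\delta\le K$ this follows from the lemma and the definition of $\kappa_*$. For $\delta>K$ it holds because $W(xy)\ge W(x)$ when $|y|\ge1$. So $W$ is $(2/\kappa')$-submean at all radii.

Periodize and rescale $W$ to obtain a $1$-periodic function $F$ that vanishes to order $\alpha-1$ at the integers. With $\phi=\operatorname{dist}(\cdot,\mathbb R\setminus(0,1))$, this is a $(2/\kappa')$-pattern on the line.

By Lemma A.3(ii), $F(x_1)F(x_2)$ and $\min\{\phi(x_1),\phi(x_2)\}$ form a $(2/\kappa')^2$-pattern in the plane. Taking $\kappa'$ close to $\kappa_*(\alpha)$, both claims follow from Lemma A.2 and Proposition 2.1. ∎

#### A.1.4. Proof of Theorem 4.2(iii)

**One cell.** Let $\kappa<\kappa'<e\log2$ and $a_0=\max(2,\alpha-1)$. For $\delta\le1$ and $a\ge0$ we have $m(a,\delta)\ge e\log2$. Indeed, convexity gives $m(a,\delta)\ge2$ for $a\ge1$, and concavity gives $m(a,\delta)\ge m(a,1)=2^{1+a}/(1+a)$ for $a\le1$.

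Take $W$ from Lemma A.3(v) with $\theta$ small, and put $V(x)=W(K\operatorname{dist}(x,\mathbb R\setminus(0,1)))$. For large $K$,
$$\int_{x-\delta}^{x+\delta}V\ge\kappa'\delta V(x)\quad\text{if }(x-\delta,x+\delta)\subset[0,1].$$
The lemma gives this when the interval meets at most one of $[0,1/K]$ and $[1-1/K,1]$. If it meets both, the integral is at least $2\delta-2/K\ge\kappa'\delta$.

It follows that, for some $\theta_0\in(0,1)$,
$$\int_{x-\delta}^{x+\delta}V\ge\kappa\delta V(x)\quad\text{if }(x-\delta,x+\delta)\subset[-\theta_0,1+\theta_0].\tag{A.1}$$
To see this, it suffices to consider $0<x\le1/2$ and $x<\delta\le x+\theta_0$. If $\kappa'x\ge\kappa(x+\theta_0)$, use the previous inequality with radius $x$. Otherwise $x=O(\theta_0)$, and the whole interval lies in the region where $V(y)=c\,y_+^{a_0}$ is convex.

**The Cantor arrangement.** Let $\vartheta=\theta_0/4$, and call $[-1,1]$ the *slot* of generation $0$. Each slot of generation $j-1$ is divided into a central open *cell* of generation $j$ and two slots of generation $j$, each of length $2\vartheta^j$. The cell has length $\ell_j\in[\vartheta^{j-1},2\vartheta^{j-1}]$. Let $V_I$ be $V$ transported affinely to the cell $I$, and set
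$$f=h+\sum_{j\ge1}\tau^j\sum_{I\text{ of generation }j}V_I,\qquad 0<\tau\le\vartheta^{a_0}.$$

We check that $\int_{x-\delta}^{x+\delta}f\ge\kappa\delta f(x)$ for all $x$ and all $\delta$ below a fixed radius smaller than $2$. On $\operatorname{supp}h$ this is Lemma A.3(i). Let $x$ lie in a cell $I$ of generation $j$. By (A.1), we may assume that the interval reaches farther than $\theta_0\ell_j\ge4\vartheta^j$ beyond $I$. The constants $c$ and $c'$ below do not depend on $\tau$ or $j$.

- Suppose $\delta<2\vartheta^{j-2}$. The interval covers an adjacent slot and a further segment of length $2\vartheta^j$. This segment lies at the end of a cell of generation $i<j$, or at an end of $\operatorname{supp}h$, in which case we set $i=0$. Its mass is at least $c\,\tau^i\vartheta^j\vartheta^{(j-i+1)a_0}\ge c'\tau^{j-1}\delta$.
- Otherwise $2\vartheta^i\le\delta<2\vartheta^{i-1}$ for some $i\le j-2$. The interval covers the slot of generation $i$ around $x$, and so contains a cell of generation $i+1\le j-1$. Its mass is again at least $c'\tau^{j-1}\delta$.

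Since $f(x)\le\tau^j$, the inequality holds when $\tau\le c'/2$. The density proportional to $f(6x)$ then satisfies A3 and A4.

**Calibration.** Decrease $\tau$ so that $2\tau\vartheta<\vartheta^\alpha$. On each rescaled cell of generation $j$, put a tent function $\phi_I$ of height $t=C_1(2\tau\vartheta)^{j/\alpha}$. Its Lipschitz constant tends to zero as $j\to\infty$. Since $a_0+1\ge\alpha$,
$$\mathbb P_X\Big(0<\sum_I\phi_I\le s\Big)\lesssim(2\tau\vartheta)^j(s/t)^\alpha .$$
So the margin condition holds for large $C_1$.

Moreover $n\int\phi_I^2\,d\mathbb P_X\asymp nt^{2+\alpha}2^{-j}\asymp nt^{2+\alpha+D'}$, where
$$D'=\frac{\alpha\log2}{\log(1/(2\tau\vartheta))}>0 .$$
Take the first $j$ for which this quantity is at most $1/64$. Lemma A.1 gives $\mathfrak R_n^\circ\gtrsim t^{1+\alpha}\asymp v_n(D')$. ∎

### A.2. Proof of Theorem 4.1

Fix $\mu$, and call $\eta$ *admissible* if it satisfies A1 and A2.

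#### A.2.1. The line

Let $Z$ be the closure of the set of all finite endpoints of components of $\{g\ne0\}$, over all admissible $\eta$. If $Z$ is empty, take the single cluster $\mathbb R$. Otherwise put $\rho=\operatorname{dist}(\cdot,Z)$.

Lemma A.4 and the boundedness of $\mu$ give $\mu\le C\rho^a$, where $m(a,1)<\kappa$. In particular $\mathbb P_X(Z)=0$. Take the components $E$ of $\mathbb R\setminus Z$ as clusters. Property (ii) is immediate.

Put $K=\mathbb P_X(E)/(\kappa\delta_0)$. By A3, $\mu\le K$ on $E\cap\{\rho\ge\delta_0\}$. Let
$$\Lambda=\sup_E\ \rho^{-a}\big(\mu-K(\rho/\delta_0)^a\big)_+<\infty .$$
At $x\in E$ with $\rho(x)<\delta_0$, apply A3 with radius $\rho(x)$. Bound $\rho(y)$ by the distance from $y$ to the point of $Z$ nearest to $x$. This gives
$$\kappa\mu(x)\le m(a,1)(K\delta_0^{-a}+\Lambda)\rho(x)^a .$$
Hence $\Lambda\le m(a,1)\Lambda/\kappa$. So $\Lambda=0$, and $\mu\le K$ on all of $E$. ∎

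#### A.2.2. The plane

Fix $\beta\in(1,\min(\alpha,2))$. Let $\lambda_0\in(1,2]$ be given by Lemma A.6, and set $\kappa_2=\pi/\lambda_0$. For $\kappa>\kappa_2$, choose $\theta\in(0,1)$ with $(\pi/\kappa)(1-\theta)^{-3}\le\lambda_0$. Rescale so that $\delta_0=1$. Then $\mu\le1$.

We first take finitely many admissible functions $\eta_1,\dots,\eta_k$ and put $\sigma=(\operatorname{sign}g_i)_{i\le k}$. We prove that, with $C$ independent of $k$,
$$\mu(x)\le C\,\mathbb P_X(\sigma=\sigma(x))\quad\text{for almost every }x.\tag{A.2}$$

**Regular points.** Let $w$ run through $2^{-1},2^{-2},\dots$, and put
$$\Gamma_w=\bigcup_i\{|g_i|=2Lw\},\qquad N_w=\{\operatorname{dist}(\cdot,\Gamma_w)\le w\}\subset\bigcup_i\{Lw\le|g_i|\le3Lw\}.$$
Every point lies outside $N_w$ for small $w$. By A2, $\mathbb P_X(N_w)=O(w^\alpha)$.

Call $x$ *regular* if, for all small $w$,
$$\mathbb P_X(N_w\cap B(x,r))\le\tfrac12r^2w^\beta\quad\text{for all }r>0 .$$
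By the Hardy–Littlewood weak type inequality, for a given $w$ this fails on a set of area $O(w^{\alpha-\beta})$. By the Borel–Cantelli lemma, almost every point is regular.

**Small components carry no mass.** For a bounded domain $V$, let $\hat V$ be the complement of the unbounded component of $\mathbb R^2\setminus V$. This is a simply connected domain with $\partial\hat V\subset\partial V$. It has the same diameter as $V$ and lies in every open disc that contains $V$.

Let $V_w(x)$ be the component of $\mathbb R^2\setminus\Gamma_w$ that contains $x$. Let $U_w$ be the union of all components of diameter at most one. Suppose that $x$ is regular and belongs to $U_w$ for infinitely many $w$. Lemma A.6, with $\Omega=\hat V_w(x)$, $f=\mu$ and $K=0$, gives $\mu(x)\le Cw^c$ along this sequence. So $\mu(x)=0$. By dominated convergence,
$$\mathbb P_X(U_w)\to0.\tag{A.3}$$

**Proof of (A.2).** Let $x$ be regular and $w$ small. Put $B=B(x,1/2)$. Let $V$ be the component of $B\setminus\Gamma_w$ that contains $x$, and let $\Omega=\hat V$. Then $\Omega\subset B$ and $\partial\Omega\subset\Gamma_w\cup\partial B$. On $\Omega$, put
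$$\rho=\operatorname{dist}(\cdot,\partial\Omega),\qquad\zeta=\operatorname{dist}(\cdot,\partial B),\qquad f=\mu\zeta^3 .$$

If $\rho(y)\le\theta\zeta(y)$, then $\zeta\ge(1-\theta)\zeta(y)$ on $B(y,\rho(y)/4)$, and so $f(y)\le\lambda_0A_{\rho(y)/4}f(y)$. Otherwise, A3 with radius $\rho(y)$ gives $f(y)\le\theta^{-3}\mathbb P_X(\Omega)\rho(y)$. Also, for all $r>0$,
$$\int_{B(x,r)\cap\{\rho\le w\}}f\le\mathbb P_X(N_w\cap B(x,r))+\pi r^2w^3\le r^2w^\beta .$$
Lemma A.6 yields $\mu(x)\le C(\mathbb P_X(\Omega)+w^c)$.

Consider a component of $\mathbb R^2\setminus\Gamma_w$, other than $V_w(x)$, that meets $\Omega$. It is connected and disjoint from $V$, so it lies in a bounded component of $\mathbb R^2\setminus V$, and hence in $B$. Therefore
$$\Omega\subset V_w(x)\cup\Gamma_w\cup U_w .$$
For small $w$, the connectedness of $V_w(x)$ gives
$$V_w(x)\subset\{\sigma=\sigma(x)\}\cup\bigcup_i\{0<|g_i|<2Lw\}.$$
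Letting $w\to0$ and using A2 and (A.3) proves (A.2).

**The clusters.** Choose admissible $\eta_1,\eta_2,\dots$ whose signs are $L^1(\mathbb P_X)$-dense among all admissible signs. Let $E(x)$ be the level set of the sequence $(\operatorname{sign}g_i)_{i\ge1}$ that contains $x$. Letting $k\to\infty$ in (A.2) gives $\mu(x)\le C\,\mathbb P_X(E(x))$ almost everywhere.

Since $\mu(X)>0$ almost surely, the countably many level sets of positive mass have total mass one. They satisfy (i). Every admissible sign is an almost sure limit of signs from the sequence, which gives (ii). ∎

### A.3. Proofs of the upper bounds

Write $M(E)=\int_E|g|\,d\mathbb P_X$. If $g\ne0$ almost surely on $E$, then $\mathbb P_X(E)\le C_0s^\alpha+M(E)/s$ for all $s>0$. Hence
$$\mathbb P_X(E)\lesssim M(E)^{\alpha/(1+\alpha)}.\tag{A.4}$$
Suppose moreover that $g$ has constant sign on $E$, and put $p_\pm=\mathbb P_X(E)/2\pm M(E)$. By Chernoff's bound, the majority vote among the sample points in $E$ is wrong or tied with probability at most
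$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^n\le\exp\big(-2nM(E)^2/\mathbb P_X(E)\big).\tag{A.5}$$

**Upper bound in Proposition 2.1.** Vote in $B(x,t)$, with $t=n^{-1/(2+\alpha+d)}$. By A2, the set $\{|g|\le2Lt\}$ contributes $O(t^{1+\alpha})$. Elsewhere, put $u=\mu(x)t^{-\alpha}$. By A3 and (A.5), the expected loss at $x$ is at most
$$2|g(x)|\exp\big(-\kappa u\,g(x)^2/(2t^2)\big)\lesssim t\,u^{-1/2}e^{-cu}.$$
By A4, $\mathbb P_X(u<s)\le st^\alpha$. The integral of this bound is therefore $O(t^{1+\alpha})$. ∎

**Known marginal: Theorems 4.2(iv) and 4.3(ii).** By Theorem 4.1(i) and A4, the clusters of mass at most $p$ have total mass $O(p)$. So only boundedly many clusters have mass in $(p/2,p]$. Vote in each cluster. By Theorem 4.1(ii), (A.4) and (A.5), the excess risk is at most
$$\sum_E2M(E)e^{-2nM(E)^2/\mathbb P_X(E)}\lesssim\sum_{p=2^{-j},\,j\ge0}\sqrt{p/n}\;e^{-cnp^{1+2/\alpha}}\lesssim v_n(0).$$
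The matching lower bound is in Proposition 2.1. ∎

**The nearest neighbor rule: Theorem 4.2(ii) and (iv).** Let $N(t)$ be the number of components of $\{g\ne0\}$ that have length greater than $t$ and contain a point where $\mu\ge t^{1+\alpha}$. By A2 and A4, all other components together contribute $O(t^{1+\alpha})$ to the excess risk.

Put $\epsilon_n=\log n/n$. Suppose that $g(x)>0$; the other sign is symmetric. Let $B_x$ be the largest open interval centered at $x$ inside its component, and let $k_x$ be the number of sample points in $B_x$.

By Hoeffding's inequality, applied conditionally on the inputs, $S_k(x)>-2\sqrt{k\log n}$ for all $1\le k\le k_x$ with probability at least $1-1/n$. By Bernstein's inequality, with probability at least $1-2/n$,
$$k_x\le2n\mathbb P_X(B_x)+C\log n,\qquad S_{k_x}(x)\ge2nM(B_x)-C\sqrt{n\mathbb P_X(B_x)\log n}-C\log n .$$
Call an interval $I$ *weak* if $M(I)\le C_1(\sqrt{\mathbb P_X(I)\epsilon_n}+\epsilon_n)$, where $C_1$ is a large constant. If $B_x$ is not weak, these inequalities give $S_{k_x}(x)>2\sqrt{k_x\log n}$. Then $\hat\Phi_n(x)=\Phi^*(x)$ with probability at least $1-3/n$.

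Within one component, the weak intervals $B_x$ form at most two nested families, and the union of each family is weak. In the $N(t)$ retained components, the points with weak $B_x$ are thus covered by at most $2N(t)$ weak intervals, with overlap at most two. By the Cauchy–Schwarz inequality, their union $U$ satisfies
$$M(U)\lesssim\sqrt{N(t)\mathbb P_X(U)\epsilon_n}+N(t)\epsilon_n .$$
Combining this with (A.4) and $M(U)\le1$ gives
$$\mathcal E(\hat\Phi_n)\lesssim t^{1+\alpha}+(N(t)\epsilon_n)^{\frac{1+\alpha}{2+\alpha}}+n^{-1}.$$

For (ii), Lemma A.5 gives $N(t)\lesssim t^{-D}$ with $D<1$. Take $t=\epsilon_n^{1/(2+\alpha+D)}$.

For (iv), Section A.2.1 shows that each retained component contains a cluster of mass at least $\kappa\delta_0t^{1+\alpha}$. Hence $N(t)\lesssim\log(1/t)$. Take $t=1/n$. ∎

### A.4. Technical results

**Lemma A.3** (Submean functions). *Let $\lambda,\lambda'>1$.*

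*i) The functions $b$ and $h$ are $\lambda$-submean up to some positive radius. Also, $\Delta b\ge-Cb$ in the sense of distributions.*

*ii) If $f_1$ on $\mathbb R^k$ is $\lambda$-submean and $f_2$ on $\mathbb R$ is $\lambda'$-submean up to radius $r$, then $f_1\otimes f_2$ is $\lambda\lambda'$-submean up to radius $r$.*

*iii) Let $W:\mathbb R^d\to[0,1]$ be $\lambda$-submean at all radii and equal to one outside $B(0,R)$. For large $K$, the periodic extension of its restriction to $[-K/2,K/2)^d$ is $\lambda$-submean at all radii.*

*iv) On $\mathbb R^k$ with $k\ge2$, the function $H(x)=\min\{1,N^{-1}\log_+|x|\}$ is $\lambda$-submean at all radii when $N$ is large.*

*v) Let $a_0,\theta>0$ and $a(v)=\min\{a_0,(-\theta v)_+\}$. On $\mathbb R$, define $W(x)=\exp(-\int_{\log|x|}^\infty a(v)\,dv)$ and $W(0)=0$. Then $W$ is nondecreasing in $|x|$, equals one for $|x|\ge1$, and equals $c|x|^{a_0}$ near zero. For $x>0$ and $\delta\le K$,*
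$$\frac1\delta\int_{1-\delta}^{1+\delta}W(xy)\,dy\ge\big(m(a(\log x),\delta)-C_{a_0,K}\,\theta\big)W(x).$$

*Proof.* (i) Each function has the form $v_+^2$, with $v$ smooth near $\{v\ge0\}$ and $\nabla v\ne0$ on $\{v=0\}$. It is $C^{1,1}$, with Laplacian $(2|\nabla v|^2+2v\Delta v)\mathbf 1_{\{v>0\}}$. This is bounded, and nonnegative on $\{v<\epsilon\}$ for some $\epsilon>0$, which proves the second claim. For the first, use subharmonicity where $v<\epsilon/2$ and uniform continuity elsewhere.

(ii) Integrate $f_1$ over the slices of the ball. The remaining weight $\gamma_k(\delta^2-s^2)_+^{k/2}$ is a mixture of indicators of centered intervals, so the inequality for $f_2$ applies to it.

(iii) If $K>4R$, a ball of radius at most $K/4$ meets at most one translate of $B(0,R)$. In a larger ball, the translates occupy a fraction $O((R/K)^d)$, so the average is at least $1/\lambda$.

(iv) Let $|x|>1$, and choose $K$ with $1-K^{-k}\ge1/\lambda$. If $\delta\ge K|x|$, radial monotonicity gives $A_\delta H(x)\ge H(x)/\lambda$. If $\delta<K|x|$, then on $B(x,\delta)$,
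$$NH(y)\ge\log_+|y|-(\log|x|+\log(K+1)-N)_+ .$$
The function $\log_+|y|$ is subharmonic for $k\ge2$. Hence $NA_\delta H(x)\ge\min\{\log|x|,N-\log(K+1)\}$, which suffices for large $N$.

(v) Since $a$ is $\theta$-Lipschitz, $W(xy)\ge W(x)|y|^{a(\log x)}(1-\frac\theta2\log^2|y|)$. Integrate in $y$. ∎

**Lemma A.4** (Valleys on the line). *Let $d=1$, $\alpha>1$ and $\kappa>\kappa_*(\alpha)$. There are $a\in(0,1)$ and $C$, depending only on $\alpha$ and $\kappa$, with the following property. Under A1–A3, every finite endpoint $z$ of a component of $\{g\ne0\}$ satisfies*
$$\mu(x)\le C\Big(\frac{|x-z|}r\Big)^a\sup_{|y-z|\le r}\mu(y)\qquad\text{for }|x-z|\le r\le\delta_0 .$$
*If also $\kappa>e\log2$, one can choose $a$ with $m(a,1)<\kappa$.*

*Proof.* **Choice of exponents.** By continuity there is $a_1\in(0,\alpha-1)$ with $\inf_\delta m(a_1,\delta)<\kappa$. Since $\kappa<2$, we have $a_1<1$. By concavity, $m(a_1,\cdot)$ is nonincreasing on $(0,1]$. For $\delta>1$, its derivative has the sign of
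$$(\delta+1)^{a_1}(a_1\delta-1)+(\delta-1)^{a_1}(a_1\delta+1).$$
This is nonnegative for $\delta\ge6/5$. That is clear if $a_1\delta\ge1$. Otherwise, since $e^{12/5}>11$,
$$\frac{1+a_1\delta}{1-a_1\delta}\ge e^{2a_1\delta}\ge\Big(\frac{\delta+1}{\delta-1}\Big)^{a_1}.$$
So $m(a_1,\delta_*)<\kappa$ for some $\delta_*\in[1,6/5]$.

If $\kappa\le e\log2$, take $a=a_1$. Otherwise take $a=1/\log2-1$. Then $m(a,1)=e\log2$ and $m(a,6/5)<1.87<e\log2$. The function $\delta\mapsto\delta\,m(a,\delta)$ is convex on $[1,\infty)$, so $m(a,\delta_*)\le e\log2$. In both cases $m(a,\delta_*)<\kappa$.

**Decay on both sides.** Take $z=0$, with the component on its right. For small $x>0$, A1–A3 give $\kappa x\mu(x)\le\mathbb P_X((0,2x))\le C_0(2Lx)^\alpha$. Since $\mu$ is bounded, there is $K_+$ with $\mu(x)\le K_+x^{a_1}$ for all $x>0$.

Put $e_1=(1+1/a_1)^{a_1}$. Then
$$1+a_1\le e_1=\min_{\delta>0}\frac{(1+\delta)^{1+a_1}}{(1+a_1)\delta}\le m(a_1,\delta_*)<\kappa .$$
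The first inequality is $(1+a_1)^{1-a_1}a_1^{a_1}\le1$, a case of the weighted arithmetic–geometric mean inequality.

Let $\Lambda=\sup_{x<0}(\mu(x)-K_-|x|^{a_1})_+$. For large $K_-$, only points of $[-a_1\delta_0,0)$ contribute. At such a point, A3 with radius $|x|/a_1$ gives
$$\kappa\mu(x)\le(1+a_1)\Lambda+(e_1K_-+CK_+)|x|^{a_1}.$$
For large $K_-$, this implies $\Lambda\le(1+a_1)\Lambda/\kappa$, so $\Lambda=0$. Thus $\mu(x)=O(|x|^{a_1})$ on both sides, and A3 gives $\mu(0)=0$.

**The uniform estimate.** Let $r_1=r/(1+\delta_*)$ and $K=r_1^{-a}\sup_{|y|\le r}\mu(y)$. Set
$$\Lambda'=\sup_{0<|x|\le r}|x|^{-a_1}(\mu(x)-K|x|^a)_+<\infty .$$
Only points with $|x|<r_1$ contribute. There, A3 with radius $\delta_*|x|$ gives
$$\kappa\mu(x)\le m(a,\delta_*)K|x|^a+m(a_1,\delta_*)\Lambda'|x|^{a_1}.$$
Hence $\Lambda'\le m(a_1,\delta_*)\Lambda'/\kappa$, and $\Lambda'=0$. ∎

The next proof is a mean porosity argument in the spirit of [KR97]. Its first step is the classical device showing that powers of submean functions are submean; see [DR16].

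**Lemma A.5** (Counting components). *Assume A1–A4, with $d=1$, $\alpha>1$ and $\kappa>\kappa_*(\alpha)$. There is $D\in(0,1)$ such that $N(t)\lesssim t^{-D}$ for $t\le1$.*

*Proof.* Write $s(J)=\sup_J\mu$. Tile the line by closed intervals $J_i$ of length $\delta_0$, and let $\theta\in(0,1)$. Put $s_i=s(J_i)$ and $I_i=\int_{J_{i-1}\cup J_i\cup J_{i+1}}\mu^\theta$. By A3, $s_i\le CI_i\max(s_{i-1},s_i,s_{i+1})^{1-\theta}$. Young's inequality gives
$$s_i^\theta\le\tfrac16(s_{i-1}^\theta+s_i^\theta+s_{i+1}^\theta)+C_\theta I_i .$$
The sequence $(s_i)$ is bounded, so iteration yields $\sum_is_i^\theta\lesssim\int\mu^\theta$. By A4, $\int\mu^\theta\le C'_\theta$.

Let $Z$ be the set of finite endpoints of components of $\{g\ne0\}$. By Lemma A.4, there is an integer $K$ with the following property. If an interval $J$ of length $\ell\le\delta_0/K$ meets $Z$, then $s(J)$ is at most half the supremum of $\mu$ within distance $K\ell$ of $J$.

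Divide the $J_i$ repeatedly into $R=3Kp$ equal closed children, where $p$ is a large integer, and take $\theta=6/(Rp)$. We claim that every interval $J$ of this subdivision satisfies
$$\sum_{J'\text{ child of }J,\ J'\cap Z\ne\emptyset}s(J')^\theta\le(R-1)s(J)^\theta .$$
This is clear if some child misses $Z$. Otherwise, $p$ applications of the halving property give $s(J')\le2^{-p}s(J)$ for every child in the middle third. The claim follows because $\frac R3(1-2^{-6/R})\ge1$.

Call $J$ *heavy* if $s(J)\ge t^{1+\alpha}$. At most $Ct^{-\theta(1+\alpha)}(R-1)^i$ heavy intervals of generation $i$ meet $Z$. Let $j$ be the first generation with length at most $t$.

In each component counted by $N(t)$, pick a point where $\mu\ge t^{1+\alpha}$, and a nested sequence of intervals of generations $0,\dots,j$ that contain it. All of them are heavy. There are two cases.

- The last interval meets $Z$. Such an interval meets at most two of the counted components.
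- Some interval misses $Z$. The first one that does lies inside the component. It is either of generation $0$ or a child of a heavy interval that meets $Z$.

Hence $N(t)\lesssim t^{-\theta(1+\alpha)}(R-1)^j\lesssim t^{-D}$, where
$$D=\frac{18K(1+\alpha)}{R^2}+\frac{\log(R-1)}{\log R}.$$
This is less than one for large $R$. ∎

The last lemma rests on the estimate behind Makarov's theorem that harmonic measure of a simply connected planar domain does not charge sets of dimension below one [Mak85]. This is why the argument reaches every $\alpha>1$. The proof uses a variant of the walk on spheres, whose logarithmic convergence time in such domains is known [BB12].

**Lemma A.6** (A planar maximum principle). *For $\beta\in(1,2)$ there are $\lambda_0\in(1,2]$ and $c,C>0$, depending only on $\beta$, with the following property. Let $\Omega\subset\mathbb R^2$ be a simply connected domain of diameter at most one, and let $\rho=\operatorname{dist}(\cdot,\partial\Omega)$ on $\Omega$. Let $x\in\Omega$, $0<w<\rho(x)$ and $K\ge0$. Suppose that a Borel function $f:\Omega\to[0,1]$ satisfies:*

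*a) at each $y\in\Omega$, either $f(y)\le\lambda_0A_{\rho(y)/4}f(y)$ or $f(y)\le K\rho(y)$;*

*b) $\int_{B(x,r)\cap\{\rho\le w\}}f\le r^2w^\beta$ for all $r>0$.*

*Then $f(x)\le C(K+w^c)$.*

*Proof.* **Conformal estimates.** Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=x$. Put $u(y)=1-|\varphi^{-1}(y)|$. We use two classical results.

- Koebe's estimates [Pom92, Chapter 1] give $\rho(\varphi(z))\asymp(1-|z|)|\varphi'(z)|$. They also give $(1-|z|^2)|\Psi'(z)|\le6$ for $\Psi=\log(\varphi'/\varphi'(0))$.
- Makarov's inequality [Pom92, Theorem 8.9] states that an analytic $\Psi$ with $\Psi(0)=0$ and $(1-|z|^2)|\Psi'|\le6$ satisfies, for all integers $k\ge0$,
$$\frac1{2\pi}\int_0^{2\pi}|\Psi(re^{i\omega})|^{2k}\,d\omega\le k!\,(36\ell)^k,\qquad\ell=\log\frac1{1-r^2}.$$

Summing over $k$ shows that the circle mean of $\exp(|\Psi|^2/(72\ell))$ is at most $2$. For real $t$ we have $|t\Psi|\le|\Psi|^2/(72\ell)+18t^2\ell$. So the circle mean of $|\varphi'/\varphi'(0)|^t$ is at most $2(1-r^2)^{-18t^2}$. A change of variables gives
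$$\int_\Omega u^{1+s}\rho^{t-2}\,dy\le C_{s,t}\,\rho(x)^t\qquad\text{whenever }s+t>18t^2.\tag{A.6}$$

**A random walk.** Let $\xi_0=x$, and let $\xi_{j+1}$ be uniform on $B(\xi_j,\rho(\xi_j)/4)$. Let $p$ be the sum of the densities of $\xi_1,\xi_2,\dots$. We claim that
$$p(y)\lesssim u(y)\rho(y)^{-2}.\tag{A.7}$$

Fix $y$, and put $B=B(y,2\rho(y)/3)$. Let $P(v)=\int_BG(v,y')\,dy'$, where $G$ is the Green function of $\Omega$, normalized so that $G(x,\varphi(z))=\log(1/|z|)$. Then $P$ is nonnegative and superharmonic, with $\Delta P=-2\pi$ on $B$.

A step from any $v\in B(y,\rho(y)/3)$ stays in $B$ and decreases the expectation of $P$ by $\frac\pi4(\rho(v)/4)^2\gtrsim\rho(y)^2$. The expected number of visits to $B(y,\rho(y)/3)$ is therefore $O(P(x)/\rho(y)^2)$.

The disc $B$ lies within bounded hyperbolic distance of $y$. So $1-|z|\asymp u(y)$ and $|\varphi'|\asymp\rho(y)/u(y)$ on $\varphi^{-1}(B)$, which gives $P(x)\lesssim\rho(y)^2u(y)$. Finally, a step can land at $y$ only from $B(y,\rho(y)/3)$, and its density there is $O(\rho(y)^{-2})$. This proves (A.7).

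Let $a=1/20$, and put $S(v)=\sum_{j\ge0}\mathbb E_v\rho(\xi_j)^a$ for the walk started at $v$. Applying (A.6) with $s=0$ and (A.7), both with base point $v$, gives $S(v)\le C_1\rho(v)^a$ for an absolute constant $C_1>1$. Hence $\mathbb E_vS(\xi_1)=S(v)-\rho(v)^a\le qS(v)$, where $q=1-1/C_1$. Also $\sup_j|\xi_j-x|^a\le\sum_j\rho(\xi_j)^a$. Consequently,
$$\mathbb E\rho(\xi_j)^a\le C_1q^j,\qquad\mathbb P\Big(\sup_j|\xi_j-x|\ge r\Big)\le C_1(\rho(x)/r)^a.\tag{A.8}$$

**Stopping.** Take $\lambda_0\le q^{-1/2}$. Let $J=\lceil C_2\log(1/w)\rceil$, where the absolute constant $C_2$ is such that $q^{J/2}w^{-a}\le w$. Let $\tau$ be the first $j$ with $\rho(\xi_j)\le w$ or $f(\xi_j)\le K\rho(\xi_j)$. By (a),
$$f(x)\le\mathbb E\big[\lambda_0^{\tau\wedge J}f(\xi_{\tau\wedge J})\big].$$

By (A.8), the event $\{\tau\le J,\ f(\xi_\tau)\le K\rho(\xi_\tau)\}$ contributes at most $K\sum_j\lambda_0^j\,\mathbb E\rho(\xi_j)^a\lesssim K$. The event $\{\tau>J\}$ contributes at most $C_1\lambda_0^Jq^Jw^{-a}\lesssim w$.

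On the remaining event, $1\le\tau\le J$ and $\xi_\tau$ belongs to the layer $\mathcal L=\{3w/4<\rho\le w\}$. Put $\nu=(\beta-1)/4$ and $r=\rho(x)w^{-\nu}$. By (A.7) and (A.8), this event contributes at most a constant times
$$\lambda_0^J\Big(w^{a\nu}+w^{-2}\int_{\mathcal L\cap B(x,r)}fu\Big).\tag{A.9}$$

Let $t=(\beta-1)/40$, $s=t+19t^2$ and $R=\rho(x)/w\in[1,1/w]$. By (b), and by (A.6) with exponent $-t$,
$$w^{-2}\int_{\mathcal L\cap B(x,r)}f\le R^2w^{\beta-2\nu},\qquad w^{-2}\int_{\mathcal L}u^{1+s}\lesssim R^{-t}.$$
Since $f\le1$, Hölder's inequality gives
$$\Big(w^{-2}\int_{\mathcal L\cap B(x,r)}fu\Big)^{1+s}\lesssim R^{2s-t}w^{s(\beta-2\nu)}\le w^{s(\beta-1)/2-19t^2}\le w^{t^2}.$$

The bracket in (A.9) is thus $O(w^{2c})$ for some $c=c(\beta)\in(0,1)$. Choose $\lambda_0\in(1,2]$ so that, in addition, $C_2\log\lambda_0\le c$. Then $\lambda_0^J\le2w^{-c}$, and (A.9) is $O(w^c)$. ∎
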